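# Sharp Complexity of the Deep Mixed Residual Method for High-order Robin Problems with Barron Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error estimates for the Deep Mixed Residual method (MIM) with two-layer networks are stated in terms of a Barron norm of the unknown solution. We ask what remains true when only the right-hand side is a Barron function. We consider $\Delta^nu=f$ on the $d$-dimensional cube with Robin coefficient $\gamma$. The Barron norm of $u$ can then be exponential in $d$, but we prove that MIM is still free of the curse of dimensionality. For fixed $\gamma$ and $\log d\ll\log(1/\varepsilon)\ll d$, the least coefficient budget that achieves loss $\varepsilon$ is $\varepsilon^{-1+o(1)}$, and the least number of ridge functions is $\varepsilon^{-2+o(1)}$. We also find the exact exponents when $\gamma$ varies with $d$. The best budget exponent valid for all $d$ and $\varepsilon$ is comparable to $1+|\log\gamma|$, so it diverges in both the Neumann and the Dirichlet limit.

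## 1. Introduction

Mesh-based solvers for partial differential equations have a cost that is exponential in the dimension $d$. Two-layer networks avoid this curse of dimensionality (CoD) for functions of moderate Barron norm [4]. Error analyses of neural solvers therefore commonly assume that the solution is such a function.

The Deep Mixed Residual method (MIM) [16] rewrites a high-order equation as a low-order least squares system. Bai, Chen, Du and Sun [2] analysed it for $\Delta^nu=f$ on the cube. For the Robin condition, they bound the squared error with $m$ neurons and $N$ samples by a multiple of $\|u\|_{\mathcal B}^2(m^{-1}+N^{-1/2})$. They appeal to elliptic regularity for the finiteness of the Barron norm $\|u\|_{\mathcal B}$.

We ask whether the norm of $u$ can be replaced by a norm of $f$, and how the answer depends on the balance between the two terms of the Robin condition. For $0<\gamma<\infty$, consider

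$$
\Delta^nu=f\ \text{ in }\Omega=(0,1)^d,\qquad (\gamma+\partial_{\boldsymbol n})\Delta^lu=0\ \text{ on }\partial\Omega,\quad 0\le l<n. \tag{1.1}
$$

The Robin condition of [2] is the case $\gamma=1$.

A Barron regularity theorem cannot give the answer, because $\|u\|_{\mathcal B}$ can be exponentially large when $f$ is a single plane wave. Instead we use that the Robin heat flow decays within a time of order $1/d$. During that time, each coordinate develops a boundary layer whose width and height are both of order $d^{-1/2}$. The interactions of $k$ such layers have squared norm about $d^{-k/2}$, have Barron norm about $d^{k/2}$, and need about $d^k$ neurons. The proofs make these three counts precise.

### 1.1. Related works

The MIM estimates of [2, 3, 14] are expressed through Barron norms of the solution. Results that start from the data are known on the whole space [7, 8]. They are also known for the Neumann problem on the cube, when the data are summable in the cosine basis that diagonalises the operator [15].

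The closest upper bound is due to Chen and Huang [6]. They treat second-order equations with variable coefficients and homogeneous boundary conditions on the cube, and obtain networks of quasi-polynomial size $d^{C|\log\varepsilon|}$. Failure of Barron regularity for Dirichlet problems, and approximation in spite of it, are studied in [11, 18, 19].

The closest lower bound is due to Safran, Reichman and Valiant [17]. They show that two-layer networks with exponentially bounded weights need width $d^{l}$ to approximate the maximum function on the cube to accuracy $d^{-\Theta(l)}$. We know of no earlier polynomial two-layer bound for (1.1) with general Barron data, and no earlier determination of the exponents.

Several of our tools are classical: the product formula for the heat flow (see [9] for its use in high dimension), Hoeffding's decomposition [12], Maurey's sampling argument [4], and the trace bound for the rank of a matrix [1]. Replacing ridge profiles by polynomials in a width lower bound is in the spirit of [10].

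### 1.2. Our contributions

- We prove an a priori estimate without the CoD for both least squares systems of [2]. It holds at every order and assumes only that $f$ is a Barron function.
- We determine the exponents of the coefficient budget and of the width. In particular, the rate $m^{-1}$ of [2] is impossible under this assumption with a constant polynomial in $d$.
- We show that the best uniform budget exponent is comparable to $1+|\log\gamma|$.

Section 2 states the results, and Section 3 derives them from two main lemmas. These lemmas are proved in Sections 4 and 5. Two standard arguments are given in the appendix.

## 2. Main results

Throughout, $c,C>0$ depend only on $n$ and may change from line to line. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and set

$$
\Gamma=\frac{(1+\gamma)^2}{\gamma}\ge4,\qquad e_\xi(x)=e^{i\xi\cdot x},\qquad\langle\xi\rangle=1+|\xi|_1 .
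$$

### 2.1. Model problem

Let $A$ be the self-adjoint operator of the form $q(w)=\|\nabla w\|^2+\gamma\|w\|_{L^2(\partial\Omega)}^2$. The solution of (1.1) is given by $u_l:=\Delta^lu=(-A)^{l-n}f$.

For $\boldsymbol u=(\phi_l,\boldsymbol\psi_l)_{0\le l<n}$ and $\phi_n:=f$, the loss of the *first-order system* is

$$
\mathcal L(\boldsymbol u)=\sum_{l=0}^{n-1}\Big(\|\nabla\phi_l-\boldsymbol\psi_l\|^2+\|\operatorname{div}\boldsymbol\psi_l-\phi_{l+1}\|^2+\|\gamma\phi_l+\boldsymbol n\cdot\boldsymbol\psi_l\|^2_{L^2(\partial\Omega)}\Big).
$$

In the *second-order system*, only the $\phi_l$ are networks and $\boldsymbol\psi_l:=\nabla\phi_l$. The empirical loss $\widehat{\mathcal L}$ is the Monte Carlo version of $\mathcal L$, with $N$ independent uniform points in $\Omega$ and $\widehat N\ge N/d^2$ on $\partial\Omega$. As in [2], the error is measured by

$$
\mathcal E(\boldsymbol u)=\sum_{l=0}^{n-1}\Big(\|\phi_l-u_l\|_{H^1}^2+\|\boldsymbol\psi_l-\nabla u_l\|^2_{H(\operatorname{div})}\Big).
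$$

### 2.2. Two-layer neural networks and Barron space

The Barron norm is

$$
\|f\|_{\mathcal B^s}=\inf\Big\{\int\langle\xi\rangle^s\,d|\mu|(\xi):\ f=\int e_\xi\,d\mu(\xi)\text{ on }\Omega\Big\}.
$$

This space imposes no boundary behaviour. It contains the cosine Barron space of [2], with an embedding constant independent of $d$.

Let $\mathcal F(m,M)$ be the class in which each scalar network has the form

$$
c_0+\sum_{j=1}^ma_j\operatorname{ReLU}^r(W_j\cdot x+b_j),\qquad |W_j|_2\le1,\quad|b_j|\le1,\quad|c_0|+\sum_j|a_j|\le M.
$$

Here $r=2$ for the first-order system and $r=3$ for the second-order system. These are the networks of [2], with a free budget $M$ per component in place of the Barron norm of $u$.

To study width, we allow general activations. A *ridge sum of width $m$ and mass at most $B$* is a function

$$
\sum_{j=1}^m\int_{\mathbb R}e^{isW_j\cdot x}\,d\mu_j(s),\qquad W_j\in\mathbb R^d,\quad\sum_j|\mu_j|(\mathbb R)\le B .
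$$

Cutting off a profile $g$ and using $\|\hat g\|_{L^1}\le C\|g\|_{H^1(\mathbb R)}$ shows that the networks in $\mathcal F(m,M)$ have mass at most $(2d)^CM$. For large $d$, it also shows that ReQU and ReCU networks with width and parameters bounded by $e^{Cd}$ have mass at most $e^{d^2}$.

**Definition 2.1.** Consider the requirement that $\mathcal L\le\varepsilon$ can be achieved for every real $f$ with $\|f\|_{\mathcal B^6}\le1$.

- $\mathsf M(d,\gamma,\varepsilon)$ is the infimum of the budgets $M$ for which this is possible in $\bigcup_m\mathcal F(m,M)$.
- $\mathsf m(d,\gamma,\varepsilon)$ is the least $m$ for which it is possible when each network is a ridge sum of width $m$ and mass at most $e^{d^2}$.

### 2.3. Main results

All three theorems hold for both systems.

**Theorem 2.1 (A priori estimate).** Let $\|f\|_{\mathcal B^6}\le1$ and $M\ge1$, and let $\hat{\boldsymbol u}$ minimise $\widehat{\mathcal L}$ over $\mathcal F(m,M)$. Then

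$$
\mathbb E\,\mathcal E(\hat{\boldsymbol u})\le(\Gamma d)^C\Big(M^{-c/\log\Gamma}+\frac{M^2}m+\frac{M^2}{\sqrt N}\Big).
$$

The choice $M=\min\{m,\sqrt N\}^{1/4}$ gives an algebraic rate whose exponent is independent of $d$.

**Theorem 2.2 (Exact exponents).** Put $L=\log(1/\varepsilon)$ and $X=d/(\Gamma L)$. Let $d\ge2$, $\gamma$ and $\varepsilon$ vary so that $L/\log d\to\infty$ and $X\to\infty$. Then

$$
\log\mathsf M\sim L\,\frac{\log\big((1+\gamma)d/L\big)}{\log X},\qquad
\log\mathsf m\sim2L\,\frac{\log(d/L)}{\log X}.
$$

The upper bound for $\mathsf m$ is attained by cosine networks. The lower bounds hold even if $\mathcal L\le\varepsilon$ is replaced by $\|\phi_0-u\|^2\le\varepsilon$.

For fixed $\gamma$, the theorem gives

$$
\mathsf M=\varepsilon^{-1+o(1)},\qquad\mathsf m=\varepsilon^{-2+o(1)} .
$$

Thus these networks admit no estimate $\|\phi_0-u\|^2\le Cd^C\|f\|_{\mathcal B^6}^2\,m^{-\alpha}$ with $\alpha>1/2$. For $\gamma=d^a$ with $|a|<1$ and $L=d^{o(1)}$, the two exponents are

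$$
\frac{1+\max\{a,0\}}{1-|a|}\qquad\text{and}\qquad\frac2{1-|a|}.
$$

Both are smallest at $a=0$, which is the condition used in [2].

**Theorem 2.3 (Dependence on the Robin coefficient).** Fix $\gamma$. Let $\alpha(\gamma)$ be the infimum of the numbers $\alpha$ for which some $C'$ satisfies $\mathsf M\le C'd^{C'}\varepsilon^{-\alpha}$ for all $d\ge1$ and $0<\varepsilon<1$. Then

$$
c\log\Gamma\le\alpha(\gamma)\le C\log\Gamma .
$$

Moreover, for all large $d$, at least one of the data $\cos(\sqrt\gamma\sum_jx_j)$ and $\sin(\sqrt\gamma\sum_jx_j)$ has a solution with $\|u\|_{\mathcal B^0}\ge e^{cd/\Gamma}$.

**Remark 2.1.** The upper bounds extend to non-homogeneous boundary data $(\gamma+\partial_{\boldsymbol n})G_l$ with $\|G_l\|_{\mathcal B^8}\le1$. Indeed, with $G_n:=f$,
$$u_l=G_l+\sum_{j=l}^{n-1}(-A)^{l-j-1}(G_{j+1}-\Delta G_j),$$
and Lemma 3.2 below applies to each term of the sum.

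## 3. Proof of main results

### 3.1. Coercivity and boundedness

On $(0,1)$ we have $\|w\|^2\le\|w'\|^2+|w(0)|^2+|w(1)|^2$, so $A\ge1/\Gamma$. Moreover, $A$ is a sum of $d$ commuting positive one-dimensional operators. Hence

$$
\|w\|_*:=\Big(\|w\|^2+\sum_j\|\partial_j^2w\|^2\Big)^{1/2}\le2\Gamma\|Aw\|\qquad\text{for }w\in D(A). \tag{3.1}
$$

We also use the norm $\|\cdot\|_*$ outside $D(A)$. One-dimensional interpolation gives $\|\partial_jw\|\le C\|w\|_*$.

**Lemma 3.1.** Let $w_l=\phi_l-u_l$ and $\boldsymbol z_l=\boldsymbol\psi_l-\nabla u_l$. Then

$$
\Gamma^{-C}\mathcal E(\boldsymbol u)\le\mathcal L(\boldsymbol u)\le C\Gamma^2d\sum_l\Big(\|w_l\|^2_{H^1}+\|\boldsymbol z_l\|^2+\sum_j\|\partial_jz_{l,j}\|^2\Big).
$$

*Proof.* The upper bound follows from the one-dimensional trace inequality on each pair of faces. For the lower bound, integration by parts gives

$$
q(w_l)=(\nabla w_l-\boldsymbol z_l,\nabla w_l)-(\operatorname{div}\boldsymbol z_l,w_l)+(\gamma w_l+\boldsymbol n\cdot\boldsymbol z_l,w_l)_{\partial\Omega}.
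$$

Both $\|w_l\|^2$ and $\|w_l\|^2_{L^2(\partial\Omega)}$ are at most $\Gamma q(w_l)$. Also $\|\operatorname{div}\boldsymbol z_l\|\le\mathcal L^{1/2}+\|w_{l+1}\|$, with $w_n=0$. Therefore $q(w_l)\le C\Gamma(\mathcal L+\|w_{l+1}\|^2)$. Downward induction on $l$, together with $\|\boldsymbol z_l\|\le\mathcal L^{1/2}+\|\nabla w_l\|$, finishes the proof. ∎

### 3.2. Approximation error

The first main lemma is proved in Section 4.

**Lemma 3.2.** There are constants $X_0$ and $c_2\le1$ with the following property. Let $f$ be real with $\|f\|_{\mathcal B^6}\le1$. Let $1\le p\le n$, $L\ge2\log(\Gamma d)$ and $X=d/(\Gamma L)$. Each of the bounds below is achieved by a real function $w$ satisfying

$$
\|w-A^{-p}f\|_*^2\le(\Gamma dL)^Ce^{-L}. \tag{3.2}
$$

(i) In all cases, $\|w\|_{\mathcal B^4}\le\Gamma^{CL}$.

(ii) If $X\ge X_0$ and $K=\lceil L/\log(c_2\sqrt X)\rceil$, then
$$\|w\|_{\mathcal B^4}\le d^C\Big(e^L+\big(C(1+\gamma)d/K\big)^{K/2}\Big).$$

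(iii) Under the assumptions of (ii), $w$ is a cosine network of width at most $d^C\big(e^{3L/2}+(Cd/K)^K\big)$. Both $w$ and its first derivatives have mass at most $e^{Cd}$.

The passage to $\operatorname{ReLU}^r$ networks is standard [4, 13]; see the appendix.

**Lemma 3.3.** Let $r\in\{2,3\}$, and let $w$ be real with $\|w\|_{\mathcal B^{r+1}}\le B$. Then some $\operatorname{ReLU}^r$ network of width $m$ and budget $CB$ approximates $w$ with squared $H^{r-1}$ error at most $CB^2/m$.

Suppose that $\|w_l\|_{\mathcal B^4}\le B$ for $0\le l<n$. Apply Lemma 3.3 to $w_l$ and $\partial_jw_l$ if $r=2$, and to $w_l$ alone if $r=3$. Lemma 3.1 then gives

$$
\inf_{\mathcal F(m,CB)}\mathcal L\le(\Gamma d)^C\Big(\max_l\|w_l-u_l\|_*^2+\frac{B^2}m\Big). \tag{3.3}
$$

The second main lemma is proved in Section 5.

**Lemma 3.4.** There are $\theta_1,c_3\in(0,1)$ with the following property. Let $k\ge2$ be even, with $\theta:=\sqrt{\Gamma k/d}\le\theta_1$. Put $\xi=\sqrt\gamma\,(1,\dots,1)$, and suppose that

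$$
\|F-A^{-n}e_\xi\|^2\le d^{-4n}(c_3\theta)^k .
$$

Then $\|F\|_{\mathcal B^0}\ge d^{-C}\big(c(1+\gamma)d/k\big)^{k/2}$. If $F$ is a ridge sum of width $m$ and mass at most $e^{d^3}$, then $m\ge d^{-C}(cd/k)^k$.

### 3.3. Generalization error

The following Rademacher estimate is of the same type as those in [2, 14]; see the appendix.

**Lemma 3.5.** If $M\ge1$ and $\|f\|_{L^\infty}\le1$, then
$$\mathbb E\sup_{\mathcal F(m,M)}|\mathcal L-\widehat{\mathcal L}|\le(\Gamma d)^CM^2/\sqrt N.$$

### 3.4. Proof of main theorems

*Proof of Theorem 2.1.* Put $L=c\log M/\log\Gamma$ with $c$ small. If $L\ge2\log(\Gamma d)$, use Lemma 3.2(i) in (3.3). Otherwise use the zero network, whose loss is at most $1\le(\Gamma d)^2e^{-L}$. In both cases

$$
\inf_{\mathcal F(m,M)}\mathcal L\le(\Gamma d)^C\big(M^{-c/\log\Gamma}+M^2/m\big). \tag{3.4}
$$

Since $\mathcal L(\hat{\boldsymbol u})\le\inf\mathcal L+2\sup|\mathcal L-\widehat{\mathcal L}|$, the claim follows from Lemmas 3.1 and 3.5. ∎

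*Proof of Theorem 2.2.* Eventually $\Gamma,L,X\le d$. Every factor $d^C$ is $e^{o(L)}$, and $L/\log X\to\infty$.

For the upper bounds, apply Lemma 3.2(ii) and (iii) with $L+C\log d$ in place of $L$. Then $K\sim2L/\log X$, and

$$
\log(d/K)=\log(d/L)+O(\log\log X)\sim\log(d/L),
$$

because $d/L\ge X$. The claimed expressions are at least $L$ and $2L$, respectively, so they also cover the terms $e^L$ and $e^{3L/2}$. Now use (3.3) with $m\to\infty$ for $\mathsf M$. For $\mathsf m$, take $\boldsymbol\psi_l=\nabla\phi_l$ and use Lemma 3.1.

For the lower bounds, let $\xi$ be as in Lemma 3.4. Apply Definition 2.1 to the real and imaginary parts of $\langle\xi\rangle^{-6}e_\xi$. By Lemma 3.1, the two components $\phi_0$ combine to a function $F$ with

$$
\|F-A^{-n}e_\xi\|^2\le d^C\varepsilon . \tag{3.5}
$$

This is our only use of the loss. In the case of $\mathsf M$, we have $\|F\|_{\mathcal B^0}\le d^CM$ for any admissible budget $M$. In the case of $\mathsf m$, the function $F$ has width $2\mathsf m$ and mass at most $e^{d^3}$.

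Fix $0<\delta<1$, and let $k$ be the largest even integer not exceeding $2(1-\delta)L/\log X$. Then $\log(1/\theta)\sim\frac12\log X$, so $(c_3\theta)^k=\varepsilon^{1-\delta+o(1)}$. Hence Lemma 3.4 eventually applies. It yields both lower bounds up to the factor $1-\delta-o(1)$, and we let $\delta\to0$. ∎

*Proof of Theorem 2.3.* The upper bound follows from (3.4).

For the lower bound, choose a constant $\theta_2\le\theta_1$ with $\theta_2^2\le c$, where $c$ is from Lemma 3.4. Let $k$ be the largest even integer not exceeding $\theta_2^2d/\Gamma$, and let $d\to\infty$. With $\varepsilon=e^{-Ck}$, estimate (3.5) implies the hypothesis of Lemma 3.4. Thus $\mathsf M\ge d^{-C}\Gamma^{k/2}$, which forces $\alpha(\gamma)\ge c\log\Gamma$. Taking $F=A^{-n}e_\xi$ gives the last assertion. ∎

## 4. Upper bounds for the $2n$-order Robin problem

Let $G$ be the probability density on $(0,1)$ proportional to $\exp(-1/(x(1-x)))$. It is of Gevrey class two, so $|\hat G(\nu)|\le Ce^{-c\sqrt{|\nu|}}$. A multiple of the convolution of $G(-\,\cdot)$ with $e^{-y}\mathbf 1_{y\ge0}$ is a function $E$ satisfying

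$$
E(y)=e^{-y}\ \ (y\ge0),\qquad E(y)=0\ \ (y\le-1),\qquad|\hat E(\nu)|\le Ce^{-c\sqrt{|\nu|}}. \tag{4.1}
$$

### 4.1. One-dimensional estimates

In this subsection $d=1$. For $\xi\in\mathbb R$ and $t>0$, put

$$
v=e^{-tA}e_\xi,\qquad a=(v,e_\xi),\qquad h=v-ae_\xi,\qquad z=v-e^{-t\xi^2}e_\xi,
$$
$$
\beta=\min\{1,\sqrt t\,|\gamma+i\xi|\},\qquad s=\min\{1,t(\gamma+\xi^2)\}.
$$

Note that $h=z-(z,e_\xi)e_\xi$ is orthogonal to $e_\xi$, and that $\beta^2\le(1+\gamma)s$.

**Lemma 4.1.** For $t\le1$,

$$
z(x)=\int_{\mathbb R}\Big(p_0(y)e^{-(1+iy)x/\sqrt t}+p_1(y)e^{-(1+iy)(1-x)/\sqrt t}\Big)dy,\qquad|p_0(y)|+|p_1(y)|\le C\beta e^{-y^2/2}.
$$

*Proof.* For $\lambda\ge0$, the residue theorem and the oddness of the integrand give

$$
e^{-t\lambda}=\frac1{\pi i}\int_{\operatorname{Re}\rho=t^{-1/2}}\frac{\rho\,e^{t\rho^2}}{\rho^2+\lambda}\,d\rho .
$$

We have $(\rho^2+A)^{-1}e_\xi=(\rho^2+\xi^2)^{-1}\big(e_\xi-P_0e^{-\rho x}-P_1e^{-\rho(1-x)}\big)$, where the boundary conditions read

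$$
(\gamma+\rho)P_0+(\gamma-\rho)e^{-\rho}P_1=\gamma-i\xi,\qquad
(\gamma-\rho)e^{-\rho}P_0+(\gamma+\rho)P_1=(\gamma+i\xi)e^{i\xi}.
$$

Since $|\gamma-\rho|\le|\gamma+\rho|$ and $|e^{-\rho}|\le e^{-1}$, it follows that $|P_j|\le2\sqrt t\,|\gamma+i\xi|/(1+\gamma\sqrt t)$. Substituting $\rho=(1+iy)/\sqrt t$ gives the representation, with

$$
p_j(y)=-\frac{(1+iy)e^{(1+iy)^2}P_j}{\pi\big((1+iy)^2+t\xi^2\big)}.
$$

Finally,
$$|(1+iy)^2+t\xi^2|=|1+i(y+\sqrt t\xi)|\,|1+i(y-\sqrt t\xi)|\ge\max\{1,\sqrt t|\xi|\},$$
and $\sqrt t\,|\gamma+i\xi|\le(1+\gamma\sqrt t)\max\{1,\sqrt t|\xi|\}$. These inequalities give the bound on $p_j$. ∎

For $t\le1$ and $0\le r\le2$, the lemma implies

$$
|z^{(r)}(x)|\le C\beta t^{-r/2}\big(e^{-x/\sqrt t}+e^{-(1-x)/\sqrt t}\big). \tag{4.2}
$$

In particular, $\|h\|^2\le\|z\|^2\le C\beta^2\sqrt t$ and $|(z,e_\xi)|\le C\beta\sqrt t$. Expanding the decaying exponentials by means of (4.1), we also obtain

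$$
h=\int e_\nu\,d\mu(\nu),\qquad\int|\nu|^r\,d|\mu|\le C\beta\big(1+t^{-1/2}+|\xi|\big)^r\quad(0\le r\le4). \tag{4.3}
$$

For $t>1$, (4.3) holds with $\beta$ replaced by $1$. Indeed, $\|v\|+\|v^{(6)}\|\le C$ by the spectral theorem, so $v$ has a bounded extension in $H^6(\mathbb R)$.

**Lemma 4.2.** We always have $0<a\le1$ and $a^2+2\|h\|^2\le1$. There are constants $\theta_0,c_1\in(0,1)$ and $1\le C_0\le1/\theta_0$ such that, whenever $(1+\gamma)\sqrt t\le\theta\le\theta_0$,

$$
a\le1-2c_1s,\qquad a^2+(C_0\theta)^{-1}\|h\|^2\le e^{-c_1\gamma t}.
$$

*Proof.* The function $a(t)=\|v(t/2)\|^2$ is positive and decreasing. Hence $\|h\|^2=a(2t)-a(t)^2\le a-a^2$, which gives the first claim.

Let $\delta$ be a small absolute constant with $(1+\gamma)\sqrt t\le\delta$, and suppose first that $\sqrt t|\xi|\le\delta$. For $\tau\le t$, (4.2) gives

$$
|v(\tau,0)|\ge\tfrac12,\qquad\|z'(\tau)\|^2\le C\sqrt\tau(\gamma^2+\xi^2)\le C\delta(\gamma+\xi^2).
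$$

Thus $q(v(\tau))\ge(\gamma+\xi^2)/8$, and

$$
1-a(t)=2\int_0^{t/2}q(v(\tau))\,d\tau\ge t(\gamma+\xi^2)/8 .
$$

If instead $\sqrt t|\xi|>\delta$, then $a(t)\le a(\delta^2/\xi^2)\le1-\delta^2/8$. This proves $a\le1-2c_1s$.

Since $\|h\|^2\le C\theta s$, a large $C_0$ gives $a^2+(C_0\theta)^{-1}\|h\|^2\le1-c_1s$. It remains to note that $s\ge\gamma t$, and to take $\theta_0=\min\{\delta,1/C_0\}$. ∎

### 4.2. Truncation of the product

For $\xi\in\mathbb R^d$, let a subscript $j$ denote the quantities above for the frequency $\xi_j$ and the variable $x_j$. Then

$$
V(t):=e^{-tA}e_\xi=\prod_jv_j=\sum_{S\subset\{1,\dots,d\}}V_S,\qquad V_S=\prod_{j\in S}h_j\prod_{j\notin S}a_je_{\xi_j}.
$$

Write $V^{\ge k}$, $V^{>K}$ and $V^{\le K}$ for the partial sums over the corresponding values of $|S|$. The $V_S$ are orthogonal, so for $R\ge1$,

$$
\|V^{\ge k}\|^2\le R^{-k}\prod_j\big(a_j^2+R\|h_j\|^2\big). \tag{4.4}
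$$

Suppose that every factor in this product is at most one. Separating the coordinate $j$ gives $V^{>K}=a_je_{\xi_j}W^{>K}+h_jW^{\ge K}$, where $W$ is the product over the other coordinates. Since $\|v_j''\|\le1/t$, applying (4.4) to $W$ yields

$$
\|V^{>K}\|_*\le C\sqrt d\,\big(\langle\xi\rangle^2+t^{-1}\big)R^{-K/2}. \tag{4.5}
$$

To bound the retained part, define

$$
H(t,b)=\sum_{|S|\le K}\ \prod_{j\in S}b\beta_j\prod_{j\notin S}a_j .
$$

Take products of the measures in (4.3), and use $\langle\nu\rangle^4\le(d+1)^3(1+\sum_j\nu_j^4)$. This gives

$$
\|V^{\le K}\|_{\mathcal B^4}\le Cd^4\langle\xi\rangle^4(1+t^{-2})H(t,C), \tag{4.6}
$$

where each $\beta_j$ is replaced by $1$ if $t>1$. For $0<\lambda\le1$,

$$
H(t,b)\le\lambda^{-K}\prod_j(a_j+\lambda b\beta_j). \tag{4.7}
$$

If $(1+\gamma)\sqrt t\le\theta_0$, each factor here is at most
$$1-2c_1s_j+\lambda b\sqrt{(1+\gamma)s_j}\le1+C(1+\gamma)\lambda^2b^2.$$
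Choosing $\lambda^{-2}=(1+\gamma)b^2d/K$, we find

$$
H(t,b)\le\big(C(1+\gamma)b^2d/K\big)^{K/2}\qquad\text{if }(1+\gamma)b^2d\ge K. \tag{4.8}
$$

Finally, for $t\le t_1:=\big(d(\gamma+\langle\xi\rangle)\big)^{-2}$ we have $\beta_j\le1/d$, and so

$$
H(t,b)\le e^b. \tag{4.9}
$$

### 4.3. Proof of Lemma 3.2

Write $f=\int e_\xi\,d\mu$ with $\int\langle\xi\rangle^6d|\mu|\le2$, and set

$$
w=\operatorname{Re}\int\!\!\int_{e^{-L}}^T\frac{t^{p-1}}{(p-1)!}\,V^{\le K}(t)\,dt\,d\mu(\xi). \tag{4.10}
$$

The parameters are chosen as follows.

**Case A: $X\ge X_0$.** Take
$$T=\frac{L}{c_1\gamma d},\qquad\theta=(1+\gamma)\sqrt T=(c_1X)^{-1/2},\qquad R=(C_0\theta)^{-1}=:c_2\sqrt X,\qquad K=\Big\lceil\frac L{\log R}\Big\rceil.$$
Choose $X_0$ so large that $\theta\le\theta_0$ and $\log R\ge\max\{2,\frac14\log X\}$. Then $K\le L\le d$, $\Gamma\le d$ and $T\le1$.

**Case B: $X<X_0$.** Take $T=\Gamma L$, $R=2$ and $K=\lceil2L\rceil$.

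In both cases $R^{-K}\le e^{-L}$, and Lemma 4.2 makes (4.5) valid for $t\le T$. Moreover, $\|V(T/2)\|^2=\prod_ja_j(T)\le e^{-L}$. This follows from Lemma 4.2 in Case A and from $A\ge1/\Gamma$ in Case B.

**Step 1: the error.** For $\lambda\ge1/\Gamma$,

$$
\lambda\int_0^{e^{-L}}\frac{t^{p-1}e^{-t\lambda}}{(p-1)!}dt\le(e^{-L}\lambda)^{1/2},\qquad
\lambda\int_T^\infty\frac{t^{p-1}e^{-t\lambda}}{(p-1)!}dt\le(2\Gamma)^ne^{-T\lambda/2}.
$$

Also $q(e_\xi)=|\xi|_2^2+2\gamma d$. By (3.1) and the spectral theorem, the omitted times contribute at most $(\Gamma d)^C\langle\xi\rangle e^{-L/2}$ in the norm $\|\cdot\|_*$. Integrating (4.5) over $[e^{-L},T]$, and then integrating in $\xi$, proves (3.2).

**Step 2: the Barron norm.** In Case A, integrate (4.6), using (4.9) for $t\le t_1$ and (4.8) for $t>t_1$. Since $t_1^{-1}\le d^C\langle\xi\rangle^2$, this proves (ii).

In this case we also have $2L/\log X\le K\le5L/\log X$, and hence $(1+\gamma)d/K\le\Gamma^2X^2$. So (ii) implies (i).

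In Case B, take $\lambda=1/\Gamma$ in (4.7). Since $d/\Gamma<X_0L$, we get $H(t,C)\le\Gamma^Ke^{Cd/\Gamma}\le\Gamma^{CL}$. Integrating (4.6) proves (i).

**Step 3: the width.** We are in Case A. The idea is that a product of decaying exponentials is a single ridge function with small $L^2$ norm.

Insert Lemma 4.1 and $h=z-(z,e_\xi)e_\xi$ into (4.10). This gives $w=\operatorname{Re}\int\Theta\,d\pi$ for a complex measure $\pi$ on the atoms

$$
\Theta(x)=e_\nu(x)\,e^{-y(x)/\sqrt t},\qquad y(x)=\sum_{j\in S_0}x_j+\sum_{j\in S_1}(1-x_j).
$$

Here $S_0$ and $S_1$ are disjoint, $k:=|S_0|+|S_1|\le K$, and $e^{-L}\le t\le T$. With $\Lambda=\langle\nu\rangle^2+t^{-1}$, we have

$$
\|\Theta\|_*\le Cd\,\Lambda t^{k/4}. \tag{4.11}
$$

Give each decaying one-dimensional atom the weight $t^{1/4}$. Then $h_j$ has weighted mass at most $C\beta_jt^{1/4}$. As in (4.6), for fixed $(\xi,t)$ the integral of $\Lambda t^{k/4}$ is at most $Cd^2\langle\xi\rangle^2t^{-1}H(t,CT^{1/4})$. Since $\theta d\ge L\ge K$, (4.8) applies. Splitting again at $t_1$ gives

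$$
I:=\int\Lambda t^{(k-1)/4}\,d|\pi|\le d^C\big(e^{L/4}+(C\theta d/K)^{K/2}\big).
$$

The crude bound $H(t,C)\le C^d$ gives $\int\Lambda\,d|\pi|\le e^{Cd}$.

We next replace each atom by finitely many plane waves. Periodise $E$ with period $P=1+d/\sqrt t$. On $[0,P-1]$, the result equals $e^{-y}/(1-e^{-P})$. By (4.1), truncating its Fourier series at index $PJ^2$ causes a $C^2$ error of at most $Ce^{-cJ}$.

Take $J=Cd^2$ with $C$ large. We obtain a sum $\widetilde\Theta$ of at most $d^Ct^{-1/2}$ plane waves, with $\|\widetilde\Theta-\Theta\|_*\le Cd\Lambda e^{-cJ}$. Since $t^{k/4}\ge e^{-d^2}$, it still satisfies (4.11). The total change in $w$ is at most $e^{-L}$. Both $\widetilde\Theta$ and its first derivatives have coefficient sum at most $Cd\Lambda$.

Sample atoms from a Poisson process with intensity $Z\Lambda t^{(k+1)/4}\,d|\pi|$, where $Z=Ie^L$. Add the sampled $\widetilde\Theta$ with coefficients $\big(Z\Lambda t^{(k+1)/4}\big)^{-1}d\pi/d|\pi|$. The sum has mean $\int\widetilde\Theta\,d\pi$, and:

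- its variance in $\|\cdot\|_*$ is at most $Cd^2I/Z=Cd^2e^{-L}$;
- its expected number of plane waves is at most $d^CZI=d^CI^2e^L$;
- the expected total coefficient sum of it and its first derivatives is at most $e^{Cd}$.

By Markov's inequality, some realisation satisfies all three bounds up to a factor of four. Its real part is a cosine network. Since $\theta^Ke^L\le1$, this proves (iii). ∎

## 5. Lower bounds for the $2n$-order Robin problem

This section proves Lemma 3.4. Put

$$
\omega=\sqrt\gamma,\qquad\kappa=\sqrt{\gamma(1+\gamma)},\qquad\ell=\frac\theta{1+\gamma},\qquad D=\binom dk,\qquad U=A^{-n}e_\xi .
$$

Then $\gamma\ell^2=k/d$, $\ \omega\ell\le\kappa\ell\le\theta$, $\ \Gamma\le d$ and $\ell\ge1/d$.

### 5.1. The test function

Use the notation of Section 4.1 with frequency $\omega$, and put
$$g(t,x)=e^{-i\omega x}v=e^{-t\omega^2}+e^{-i\omega x}z.$$
Reflection symmetry gives $g(t,1-x)=\overline{g(t,x)}$. The boundary condition gives $g'(t,0)=(\gamma-i\omega)v(t,0)$.

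For $\ell^2\le t\le2\ell^2$, estimate (4.2) yields

$$
|v(t,0)-1|\le C\theta,\qquad|g''|\le C\kappa/\ell,\qquad|g'|\le C\kappa\theta\ \text{ on }[\tfrac12,\tfrac34].
$$

Let $\zeta=(\gamma-i\omega)/\kappa$, which has modulus one. If $\theta_1\le\theta_0$ and $\delta\le1/4$ are sufficiently small absolute constants, then

$$
\operatorname{Re}\Big[\bar\zeta\big(g'(t,x)-g'(t,x+\tfrac12)\big)\Big]\ge\frac\kappa2\qquad(0\le x\le\delta\ell,\ \ \ell^2\le t\le2\ell^2). \tag{5.1}
$$

Let $\chi_0$ be the positive multiple of $-G'(x/(\delta\ell))$ with $L^2$ norm $1/2$. For $0<x<1/2$, define

$$
\chi(x)=\zeta\chi_0(x)-\bar\zeta\chi_0(\tfrac12-x),\qquad\eta(x)=\chi(x),\qquad\eta(x+\tfrac12)=-\chi(x).
$$

Then $\int\chi=0$, so $\eta$ is orthogonal to $1$ and $x$. Moreover, $\|\eta\|_{L^2}=1$ and $\|\eta\|_{L^1}\le C\sqrt\ell$. By the symmetry of $g$,

$$
(g(t),\eta)=2\operatorname{Re}\int\bar\zeta\,\chi_0(x)\big(g(t,x)-g(t,x+\tfrac12)\big)dx .
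$$

This number is real for every $t$. By (5.1) and integration by parts, it is at least $c\kappa\ell^{3/2}$ for $\ell^2\le t\le2\ell^2$.

Define

$$
\Psi(x)=e_\xi(x)\sum_{|S|=k}\prod_{j\in S}\eta(x_j),\qquad\text{so that }\|\Psi\|^2=D .
$$

The product formula gives

$$
(U,\Psi)=D\int_0^\infty\frac{t^{n-1}}{(n-1)!}\,a(t)^{d-k}(g(t),\eta)^k\,dt .
$$

Since $k$ is even, the integrand is nonnegative. Also $a(t)\ge1-tq(e_\omega)=1-3\gamma t$, so $a(t)^d\ge e^{-12k}$ for $t\le2\ell^2$. Therefore

$$
(U,\Psi)\ge D\tau,\qquad\tau:=\ell^{2n}(c\kappa\ell^{3/2})^k .
$$

We have $D\ge(d/k)^k$ and $(d/k)\kappa^2\ell^3=\theta$. Hence $D\tau^2\ge4d^{-4n}(c_3\theta)^k$ for a small $c_3$. The hypothesis of Lemma 3.4 and the Cauchy–Schwarz inequality now give

$$
|(F,\Psi)|\ge D\tau/2 . \tag{5.2}
$$

### 5.2. Estimate of the Barron norm

For $\nu\in\mathbb R^d$, let $r_j=|\int_0^1e^{i\nu_jx}dx|$. Then $r_j\le1-c\min\{1,\nu_j^2\}$. The two vanishing moments of $\eta$ give
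$$|(e_{\nu_j},\eta)|\le\|\eta\|_{L^1}\min\{1,\nu_j^2\}\le C\sqrt\ell\,(1-r_j).$$
Hence

$$
|(e_{\xi+\nu},\Psi)|\le(C\sqrt\ell)^k\sum_{|S|=k}\prod_{j\in S}(1-r_j)\prod_{j\notin S}r_j\le(C\sqrt\ell)^k .
$$

With (5.2), this yields $\|F\|_{\mathcal B^0}\ge\ell^{2n}(c\kappa\ell d/k)^k$. Since $\kappa\ell d/k=\sqrt{(1+\gamma)d/k}$, the first assertion of Lemma 3.4 follows.

### 5.3. Estimate of the width

A uniform point of $\Omega$ can be written as $x'+\sigma/2$, where $x'\in(0,\frac12)^d$ and $\sigma\in\{0,1\}^d$ are independent and uniform. Define a $D\times D$ matrix by

$$
\mathsf Q(F)_{S,S'}=\mathbb E\Big[(e_{-\xi}F)(x'+\sigma/2)\prod_{j\in S}\overline{\chi(x_j')}\prod_{j\in S'}(-1)^{\sigma_j}\Big],\qquad|S|=|S'|=k .
$$

Its trace is $(F,\Psi)$. The test functions in its entries are orthonormal, so $\|\mathsf Q(F)\|_{\rm HS}\le\|F\|$. We show that its Hilbert–Schmidt norm is small, and that it is close to a matrix of low rank.

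**Step 1: the Hilbert–Schmidt norm.** Since $\chi$ has mean zero, $\mathsf Q(V_S)=0$ for $|S|<k$. Put $t_*=\theta_0^2/(1+\gamma)^2$. For $t=\ell^2y\le t_*$, Lemma 4.2 and (4.4) give

$$
\|V^{\ge k}(t)\|^2\le(C_0\theta\sqrt y)^ke^{-c_1ky}\le(C\theta)^k .
$$

For $t\ge t_*$, we use $\|V(t)\|\le e^{-(t-t_*)/\Gamma}\|V(t_*)\|$, together with
$$\|V(t_*)\|^2\le e^{-c_1k\theta_0^2/\theta^2}\le(C\theta)^k.$$
Integrating in $t$ and adding $\|F-U\|$, we obtain

$$
\|\mathsf Q(F)\|^2_{\rm HS}\le d^C(C\theta)^k . \tag{5.3}
$$

**Step 2: approximate rank.** Fix a direction $W\in\mathbb R^d$. Plane waves factor in $x'$ and $\sigma$, so $\mathsf Q(e_{sW})=\mathbf x(s)\mathbf y(s)^{\mathsf T}$. Here $|\mathbf y(s)|_2\le1$ by Bessel's inequality, and

$$
\mathbf x(s)_S=\mathbb E\Big[e^{i(sW-\xi)\cdot x'}\prod_{j\in S}\overline{\chi(x_j')}\Big].
$$

This entry is a product of $d$ one-dimensional factors, each of modulus at most one.

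Let $J\ge1$ and $P=CJ^2/\ell$, and put $I(s)=\{j:|sW_j|\le P\}$. As $s$ ranges over $\mathbb R$, this set takes at most $d+1$ values. Fix one value $I$, and consider those $s$ with $I(s)=I$.

If $S\not\subset I$, the decay of $\hat G$ and the bound $\omega\le1/\ell$ give $|\mathbf x(s)_S|\le e^{-J}$.

If $S\subset I$, the coordinates outside $I$ contribute a scalar factor that has modulus at most one and does not depend on $S$. The remaining dependence on $s$ is through $\exp(is\sum_{j\in I}W_jx_j')$, whose exponent has modulus at most $dP/2$. Its Taylor polynomial with $\lceil4dP\rceil$ terms has error at most $e^{-J}$. The Taylor coefficients define $\lceil4dP\rceil$ vectors that depend on $W$ and $I$, but not on $s$.

Consequently every $\mathbf x(s)$ lies within distance $\sqrt De^{-J}$ of a subspace that depends only on $W$ and has dimension at most $Cd^3J^2$.

**Step 3: conclusion.** Let $\mathsf P$ be the orthogonal projection onto the sum of these subspaces over the $m$ directions of $F$. Since $F$ has mass at most $e^{d^3}$,

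$$
|(F,\Psi)|\le|\operatorname{tr}\mathsf P\mathsf Q(F)|+|\operatorname{tr}(1-\mathsf P)\mathsf Q(F)|
\le(Cmd^3J^2)^{1/2}\|\mathsf Q(F)\|_{\rm HS}+e^{d^3}\sqrt D\,e^{-J}.
$$

We have $\log(1/\tau)\le Cd\log d$. So the choice $J=d^C$ makes the last term at most $D\tau/4$. By (5.2) and (5.3),

$$
m\ge d^{-C}\,D\,\frac{D\tau^2}{(C\theta)^k}\ge d^{-C}(cd/k)^k .
$$

This completes the proof of Lemma 3.4. ∎

## 6. Conclusion

For the Robin problem on the cube, Barron data suffice for MIM with two-layer networks to avoid the CoD at every order, even though the solution may have exponentially large Barron norm. For fixed $\gamma$ and $\log d\ll\log(1/\varepsilon)\ll d$, the optimal squared error decays like $m^{-1/2+o(1)}$ in the width. The uniform exponent deteriorates logarithmically as $\gamma\to0$ or $\gamma\to\infty$.

Three points remain open. The budget exponent is sharp for the ReQU and ReCU networks of [2], but we attain the width exponent with cosine networks. For ReQU and ReCU at fixed $\gamma$, Theorem 2.2 and (3.3) place the width exponent only between $2$ and $3$. The exponent $\alpha(\gamma)$ is determined only up to constant factors. Finally, as in [2], the optimization error is not addressed.

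## Appendix A. Neural-network approximation and sampling

### A.1. Proof of Lemma 3.3

For $\nu\ne0$, write $e_\nu(x)=g(W\cdot x)$ with $W=\nu/|\nu|_1$ and $g(y)=e^{i|\nu|_1y}$. Then $|W\cdot x|\le1$ on $\Omega$. On $[-1,1]$, Taylor's formula gives

$$
g(y)=\sum_{j\le r}\frac{g^{(j)}(-1)}{j!}(y+1)^j+\frac1{r!}\int_{-1}^1g^{(r+1)}(b)\operatorname{ReLU}^r(y-b)\,db .
$$

The polynomial part is a combination of the functions $\operatorname{ReLU}^r(y/2+b)$ for $r+1$ fixed values $b\in[\frac12,1]$. Hence $e_\nu$ is a superposition of admissible neurons with total coefficient mass at most $C\langle\nu\rangle^{r+1}$.

Integrating in $\nu$ and taking real parts represents $w$ with coefficient mass at most $CB$. Each neuron has $H^{r-1}$ norm at most $C$, because $|W|_1\le1$. An average of $m$ independent samples from this representation therefore has mean squared error at most $CB^2/m$. ∎

### A.2. Proof of Lemma 3.5

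On $\overline\Omega$, the affine functions $W\cdot x+b$ are bounded by $2\sqrt d$. Their Rademacher complexity on $N$ points is at most $C\sqrt{d/N}$. On this range, $\operatorname{ReLU}^j$ is $Cd$-Lipschitz for $j=1,2,3$.

Apart from $f$, each scalar residual in $\mathcal L$ is a sum of at most $d+1$ terms. Each term is a fixed function bounded by $\Gamma$, multiplied by an element of $CM$ times the absolutely convex hull of $1$ and the functions $\operatorname{ReLU}^j(W\cdot x+b)$.

Rademacher complexity is subadditive and unchanged by absolutely convex hulls. Under pointwise Lipschitz maps that vanish at zero, it grows by at most twice the Lipschitz constant [5]. Each class of squared residuals therefore has complexity at most $(\Gamma d)^CM^2/\sqrt N$. On the boundary, the relations $|\partial\Omega|=2d$ and $\widehat N\ge N/d^2$ change only the power of $d$. Symmetrisation and summation over the at most $n(d+2)$ residuals finish the proof. ∎
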